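# Noisy Neural Networks with Rotation-Invariant Initialization: Optimal Capacity Has Twice the Depth Scale of Dynamic Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic isometry has been proposed as the initialization that makes a deep network an optimal information channel. The evidence is a lower bound on mutual information for inputs that ignore the weights, whereas Shannon capacity lets the input be chosen for the channel. We determine how much more is possible. Our networks have depth $L$, independent rotation-invariant weights, layer maps fixed before the weights are drawn, and Gaussian noise in every layer. A limiter holds the signal-to-noise ratio at or below $S$. With $\rho=S/(1+S)$, a wide linear orthogonal network carries $-\frac12\log(1-\rho^L)$ nats per neuron. We prove that, for even $L$, the largest capacity per neuron at infinite width is exactly $-\frac12\log(1-\rho^{L/2})$. The depth scale can therefore be doubled, and no more. More generally, we find the exact optimum for every depth and every bound on the information that the input holds about the weights. These optima are attained with Haar weights and vector-valued layer maps. At width $N$, the upper bound on the total information holds with error $O(L\log N)$. With Haar weights, one increasing entrywise activation, tuned to the depth, comes arbitrarily close to the optimal capacity in ratio when $L$ is even and large and $N\rho^{L/2}\ge (L/2)^3$.

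## I. Introduction

### A. A random network is a channel with a capacity

Once its weights $W$ have been drawn, a noisy network is a channel from its input $X$ to its last layer $X_L$. Its quality can be measured by $I(X;X_L\mid W)$ in two situations:

**(1)** The input is raw data, independent of the weights.

**(2)** The input is prepared with knowledge of the weights, for example by an embedding trained in front of a frozen random stack. The supremum over such inputs is the Shannon capacity of the network, averaged over its initialization.

The second situation lies outside mean-field theory. An adapted input can make the pre-activations atypical in many layers at once. In particular, it can aim them at regions where the nonlinearity removes noise.

### B. Previous studies on information in random networks

Mean-field theory assigns depth scales to signal propagation [1] and singles out dynamic isometry, where all singular values of the Jacobian are close to one [2]. Tanner and Ughi [3] studied a Gaussian lower bound on mutual information under layerwise noise. Weng, Cheng, Zhang, Sun and Tian [4] expressed this bound through a correlation factor $\beta$ per layer. They showed that $\beta$ is largest at dynamic isometry, and proposed that point as an initialization toward optimal channels. Exact infinite-width entropy formulas are given in Refs. [5,6]. All of these works concern situation (1). Worst-case recovery from a noisy last layer of a ReLU network is studied in Ref. [7].

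In information theory, a deep network is a chain of relays. Bounds for chains of arbitrary relays [8,9] cannot show a loss per neuron at fixed depth and infinite width, because relays that know the weights can decode and re-encode at every layer.

The closest precedents concern relays that do not know the code [10,11], and schemes in which relays quantize and map at random. Such a scheme is either untangled by the receiver [12,13] or pre-computed by the sender [14]. Kolte, Özgür and El Gamal [15] showed that the loss of the former can be made logarithmic in depth. Our constructions use both kinds of scheme. To our knowledge, no matching upper bound was known when both ends know the weights and the relays do not.

### C. Open questions on optimal initialization

The proposal of Ref. [4] leaves three questions.

**(I)** Does dynamic isometry maximize the capacity at a given signal-to-noise ratio? If not, how far can it be surpassed?

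**(II)** How much must the input know about the weights to obtain a given improvement?

**(III)** Does the improvement survive at finite width with an ordinary entrywise activation?

### D. Framework and contribution

Sec. II defines the model and states three results. They assume rotation-invariant weights, weight-independent layer maps, and a bounded signal-to-noise ratio.

Sec. III contains the main contribution, an upper bound for all such networks and all inputs. We follow two order parameters through the depth: what a layer knows about the output, and what it knows about the weights still ahead. Courtade's strong entropy power inequality [16] couples them in a single recursion, which we solve.

Sec. IV attains the bound at infinite width with Haar weights and vector-valued layer maps. With Gaussian weights it attains the same depth scale. Sec. V treats finite width and an entrywise activation. Sec. VI evaluates the optimum and relates it to the information bottleneck.

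The factor of two has a simple explanation. The sender can undo the rotations in the first half of an orthogonal network, and the receiver can undo those in the second half. A fixed denoiser in the middle can then regenerate the signal once. The upper bound shows that no arrangement of nonlinearities does better at even depth.

## II. Noisy random networks as information channels

This section fixes the model, the benchmark and the statements. Logarithms are natural, $h$ is differential entropy, and $K$ denotes constants that depend only on $S$.

### A. Information propagation at fixed signal-to-noise ratio

Fix $S>0$, a width $N\ge2$ and a depth $L\ge1$. Starting from $X_0=X\in\mathbb R^N$, let

$$
X_l=\Pi\big(W_l\,\psi_l(X_{l-1})\big)+\varepsilon_l,\qquad l=1,\dots,L. \tag{1}
$$

The limiter $\Pi$ is the radial projection onto the ball of radius $\sqrt{NS}$. It leaves a signal unchanged if its power per neuron is at most $S$. Without a power limit, large gains would make the noise irrelevant. We make three assumptions.

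**(a)** The $N\times N$ matrices $W_l$ are independent, and $OW_l$ has the same law as $W_l$ for every orthogonal $O$. Haar orthogonal matrices and matrices with i.i.d. centered Gaussian entries qualify.

**(b)** The layer maps $\psi_l:\mathbb R^N\to\mathbb R^N$ are Borel and do not depend on the weights. They may contain activations, gains, fixed biases and normalizations.

**(c)** The input $X$ may depend on $W=(W_1,\dots,W_L)$ in any way. The noises $\varepsilon_l\sim\mathcal N(0,I_N)$ are independent of each other and of $(X,W)$.

Up to the limiter and a choice of units, Eq. (1) is the recursion of Ref. [4], with its Gaussian residual read as fresh noise, as in Ref. [3]. Without fresh noise, the mutual information of an injective network with a continuous input is infinite.

For $x,j\in[0,\infty]$, define

$$
\begin{gathered}
\rho=\frac{S}{1+S},\qquad \xi=\frac1{\log(1/\rho)},\qquad g(x)=1-e^{-2x},\\
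F(x)=-\tfrac12\log\big(1-\rho g(x)\big),\qquad C_j=-\tfrac12\log(1-\rho^j).
\end{gathered} \tag{2}
$$

Thus $g(F(x))=\rho g(x)$, $g(C_j)=\rho^j$ and $C_0=\infty$. The function $F$ is increasing, concave and 1-Lipschitz, with $F(x)\le x$ and $F(\infty)=C_1$. We often use the elementary fact that, for $t\in(0,\infty]$,

$$
y\mapsto \frac{g(y)}{g(y+t)}\quad\text{is strictly increasing on }(0,\infty). \tag{3}
$$

### B. The isometric benchmark

In the notation of Ref. [4], the signal-to-noise ratio at the variance fixed point is $S=(\sigma^{*2}-\sigma_b^2)/\sigma_b^2$. The Cauchy–Schwarz argument given there yields $\beta^2\le\rho$, with equality for a linear activation. Dynamic isometry is the limit in which the activation acts linearly. At fixed $S$, we therefore call a network *isometric* if its weights are Haar orthogonal and each $\psi_l$ is a scalar multiple of the identity.

Take $S'<S$, $\rho'=S'/(1+S')$, $\psi_l(x)=\sqrt{\rho'}x$, and $X\sim\mathcal N(0,(1+S')I_N)$ independent of $W$. At fixed $L$, the limiter acts with probability exponentially small in $N$. The estimate $\rho'^{L/2}(W_L\cdots W_1)^TX_L$ of $X$ therefore has mean squared error $N(1+S')(1-\rho'^L)+o(N)$. The Gaussian lower bound gives

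$$
I(X;X_L\mid W)\ge-\tfrac N2\log(1-\rho'^L)-o(N). \tag{4}
$$

Letting $S'\uparrow S$, isometric networks attain $C_L$ nats per neuron. Sec. VI shows that they attain no more, even with adapted inputs. Since $C_L\sim\frac12e^{-L/\xi}$, their depth scale is $\xi$.

### C. The optimal information curve

For $d\in[0,\infty]$, let $\mathcal C_L(d)$ be the supremum of all $R\ge0$ for which there are $k\in\{1,\dots,L\}$ and $u,v\in[0,\infty]$ with

$$
\begin{aligned}
g(R+u)&\le\rho^{k-1}g(R+d),\\
g(R)&\le\rho\, g(R+u+v),\\
g(R+v)&\le\rho^{L-k}.
\end{aligned} \tag{5}
$$

Sec. VI evaluates this curve. In particular,

$$
\mathcal C_L(0)=C_L,\qquad C_{\lceil L/2\rceil}\le\mathcal C_L(\infty)\le C_{L/2}, \tag{6}
$$

so $\mathcal C_L(\infty)=C_{L/2}$ for even $L$.

**Result 1 (upper bound).** Under (a)–(c), if $I(X;W)\le Nd$, then

$$
I(X;X_L\mid W)\le N\,\mathcal C_L(d)+KL\log N. \tag{7}
$$

**Result 2 (attainment).** Fix $S$, $L$ and $d$, and let $N\to\infty$. For Haar weights, there are vector-valued layer maps and inputs with $I(X;W)\le Nd$ such that $I(X;X_L\mid W)/N\to\mathcal C_L(d)$. For weights with i.i.d. $\mathcal N(0,1/N)$ entries and $d=\infty$, there are vector-valued layer maps and inputs with

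$$
\liminf_{N\to\infty}\frac1N I(X;X_L\mid W)\ge\frac{\rho^{\lceil L/2\rceil}}{2S+4}. \tag{8}
$$

**Result 3 (one entrywise activation).** Fix $S$ and $\eta\in(0,1)$. Let $L=2m$, with $m\to\infty$ and $N\rho^m\ge m^3$. Put $\lambda=m/\xi$ and

$$
\begin{gathered}
\psi(x)=x+\Lambda f(x),\qquad f(x)=\operatorname{sgn}(x)\min\{1,(|x|-\theta)_+\},\\
\theta=(1+\eta)\sqrt{2(1+S)\lambda},\qquad \Lambda=e^{(1+\eta)\lambda/2}.
\end{gathered} \tag{9}
$$

For Haar weights, with $\psi$ applied entrywise in every layer of Eq. (1), there is a weight-dependent input with

$$
I(X;X_L\mid W)\ge\big((1+\eta)^{-4}-o(1)\big)\frac{N\rho^{m}}2. \tag{10}
$$

In this regime $L\log N=o(N\rho^m)$, so Result 1 bounds every network by $(1+o(1))N\rho^m/2$.

## III. On the limitation of random initialization

In this section we prove Result 1.

### A. Two order parameters

Write $W_{>l}=(W_{l+1},\dots,W_L)$. For $0\le l\le L$, set

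$$
A_l=\frac1N I(X_l;X_L\mid W_{>l}),\qquad D_l=\frac1N I(X_l;W_{>l}). \tag{11}
$$

The quantity to be bounded is $A_0$. The boundary values are $D_0\le d$, $D_L=0$ and $A_L=\infty$.

The output is a function of $X_l$, $W_{>l}$ and the later noises. Given $(X_l,W_{>l})$, it is therefore independent of the input and of the earlier weights and noises. We call this the Markov property. It gives

$$
NA_0\le I(X_l;X_L\mid W)\le I(X_l,W_1,\dots,W_l;X_L\mid W_{>l})=NA_l. \tag{12}
$$

Fix $l\ge1$ and abbreviate

$$
U=\Pi(W_l\psi_l(X_{l-1})),\qquad Z=X_l,\qquad V=X_L,\qquad W'=W_{>l}.
$$

By the chain rule and data processing,

$$
NA_{l-1}\le I(X_{l-1},W_l;V\mid W')\le I(U;V\mid W')\le I(U;Z\mid W'). \tag{13}
$$

Adding $ND_l=I(W';Z)$ and using $\mathbb E\|Z\|^2\le N(1+S)$, we obtain

$$
A_{l-1}+D_l\le\frac1N I(U,W';Z)=\frac{h(Z)-h(\varepsilon_l)}N\le C_1. \tag{14}
$$

In particular, all order parameters other than $D_0$ and $A_L$ are finite.

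### B. The loss in one layer

We claim that, with $\epsilon=K(\log N)/N$,

$$
A_{l-1}+D_l\le F(A_l+D_{l-1})+\epsilon,\qquad l=1,\dots,L. \tag{15}
$$

By Eq. (14), we may assume $A_l+D_{l-1}<\infty$.

We use the following theorem of Courtade [16, Theorem 2 of the arXiv version]. Let $Y$ and $G$ be independent random vectors in $\mathbb R^N$, with $G$ Gaussian, and let $Y\to Y+G\to V$ be a Markov chain. Then

$$
e^{\frac2N[h(Y+G)-I(Y;V)]}\ge e^{\frac2N[h(Y)-I(Y+G;V)]}+e^{\frac2Nh(G)}. \tag{16}
$$

We apply it only when $Y$ has a bounded density and a finite second moment.

The signal $U$ may have no density, and its length may fluctuate. To deal with the first point, split $\varepsilon_l=\varepsilon'+\varepsilon''$ into independent Gaussian parts with variances $1/N$ and $1-1/N$ per coordinate. Put $\tilde U=U+\varepsilon'$. To deal with the second, let $T=\lfloor N\|U\|^2\rfloor$ and $s=(T+1)/N^2$. Then

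$$
Ns-\tfrac1N\le\|U\|^2<Ns,\qquad s\le S+N^{-2},\qquad H(T)\le K\log N. \tag{17}
$$

For each value $\omega$ of $(T,W')$, define

$$
\begin{aligned}
\delta_U&=\tfrac12\log\big(2\pi e(s+\tfrac1N)\big)-\tfrac1Nh(\tilde U\mid\omega),& i_U&=\tfrac1NI(\tilde U;V\mid\omega),\\
\delta_Z&=\tfrac12\log\big(2\pi e(s+1)\big)-\tfrac1Nh(Z\mid\omega),& i_Z&=\tfrac1NI(Z;V\mid\omega).
\end{aligned}
$$

The entropy deficits $\delta_U$ and $\delta_Z$ are nonnegative by Eq. (17). The averages over $\omega$ satisfy

$$
\begin{aligned}
\mathbb E\,i_U&\ge A_{l-1}-H(T)/N,&\qquad \mathbb E\,i_Z&\le A_l,\\
\mathbb E\,\delta_Z&\ge D_l-H(T)/N,& \mathbb E\,\delta_U&\le D_{l-1}+K(\log N)/N.
\end{aligned} \tag{18}
$$

These four bounds are justified as follows.

- For $i_U$, combine Eq. (13) with $I(U;V\mid W')\le I(\tilde U;V\mid W')\le I(\tilde U;V\mid T,W')+H(T)$.
- For $i_Z$, the Markov property gives $I(Z;V\mid T,W')\le I(Z,T;V\mid W')=NA_l$.
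- For $\delta_Z$, the maximum-entropy bound on $h(Z\mid T)$ gives $N\,\mathbb E\delta_Z\ge I(Z;W'\mid T)\ge I(Z;W')-H(T)$.
- The bound on $\delta_U$ is proved in Appendix A. It is the only place where rotation invariance enters. It says that a signal can be made anisotropic only to the extent that the preceding layer knows the weights.

Given $\omega$, the noise $\varepsilon''$ is Gaussian and independent of $\tilde U$, and $\tilde U\to Z\to V$ is a Markov chain. Dividing Eq. (16) by $2\pi e$ gives

$$
(s+1)e^{-2(\delta_Z+i_U)}\ge(s+\tfrac1N)e^{-2(\delta_U+i_Z)}+1-\tfrac1N.
$$

Equivalently, $g(\delta_Z+i_U)\le\rho_s\,g(\delta_U+i_Z)$, where $\rho_s=(s+1/N)/(s+1)$.

By Eq. (17),

$$
1-\rho_s\ge(1-\rho)\frac{1-N^{-1}}{1+N^{-2}}\ge(1-\rho)e^{-4/N}.
$$

Hence $1-\rho_st\ge e^{-4/N}(1-\rho t)$ for all $t\in[0,1]$, and therefore

$$
\delta_Z+i_U\le F(\delta_U+i_Z)+2/N.
$$

Average over $\omega$ with Jensen's inequality and insert Eq. (18). Since $F$ is increasing and 1-Lipschitz, Eq. (15) follows.

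### C. The loss in many layers

Put $R=A_0-L\epsilon$. If $R\le0$, Eq. (7) is immediate, so suppose $R>0$. Define

$$
A'_l=A_l-(L-l)\epsilon,\qquad q_l=A'_{l-1}+D_l,\qquad p_l=A'_l+D_{l-1}.
$$

By Eq. (12), $A'_l\ge R$. By Eq. (15) and the Lipschitz property,

$$
q_l\le F\big(p_l+(L-l)\epsilon\big)-(L-l)\epsilon\le F(p_l).
$$

Now consider the balance $x_l=A'_l-D_l-R$. It satisfies $p_l=q_l+(x_l-x_{l-1})$. It is therefore nondecreasing, and it runs from $x_0=-D_0$ to $x_L=\infty$. Since $g(q_l)\le\rho g(p_l)$, Eq. (3) gives

$$
g(y)\le\rho\,g(y+x_l-x_{l-1})\qquad\text{whenever }0<y\le q_l. \tag{19}
$$

Each of the numbers $R$, $R+x_{l-1}$ and $R-x_l$ is at most $q_l$. Indeed, $R+x_{l-1}\le A'_{l-1}\le q_l$ and $R-x_l\le R+D_l\le q_l$.

Let $k\ge1$ be the first index with $x_k\ge0$. Set $u=-x_{k-1}\ge0$ and $v=x_k\ge0$. We apply Eq. (19) in three ways.

- For $l<k$, take $y=R-x_l$. Then $g(R-x_l)\le\rho g(R-x_{l-1})$, and iteration gives $g(R+u)\le\rho^{k-1}g(R+d)$.
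- For $l=k$, take $y=R$. Then $g(R)\le\rho g(R+u+v)$.
- For $l>k$, take $y=R+x_{l-1}$. Then $g(R+x_{l-1})\le\rho g(R+x_l)$, and iteration gives $g(R+v)\le\rho^{L-k}$.

These are the conditions in Eq. (5). Hence $R\le\mathcal C_L(d)$, which proves Result 1. ∎

In sum, the balance $x_l$ changes sign only once, and each layer on either side of that point costs a factor $\rho$. This is why the network gains no more than a single regeneration would give.

## IV. Information maximization beyond dynamic isometry

In this section we prove Result 2. Before layer $k$, the sender steers the signal, as in distributed decode-forward [14]. After layer $k$, the network records the noisy signal for the receiver, as in quantize-map-forward [12,13]. Layer $k$ divides its neurons between the two tasks.

Limits are taken as $N\to\infty$, in probability where appropriate. A set has *rate* $a$ if its size is $e^{Na+o(N)}$. We write $\cos(x,y)$ for the normalized inner product.

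For $t\in(0,1)$, the cap $\{x:\cos(x,z)\ge t\}$ of the unit sphere in $\mathbb R^n$ has uniform measure $(1-t^2)^{n/2}e^{o(n)}$ [17]. This gives the *cap estimate*: for $b>0$, the largest cosine between $e^{nb+o(n)}$ independent uniform directions and an independent vector tends to $\sqrt{g(b)}$.

### A. Coding across one layer

Let $R>0$, let $u,v\ge0$ be finite, and put $b=R+u+v$. Suppose $g(R)<\rho g(b)$. For one orthogonal matrix $W$, we construct an $(R,u,v)$ *link*. It consists of

- sets $\mathcal M,\mathcal I,\mathcal J$ of rates $R$, $R+u$ and $R+v$;
- random maps $c:\mathcal I\to\mathbb R^N$ and $\kappa:\mathbb R^N\to\mathcal J$, independent of $W$;
- maps $\mathrm{enc}:\mathcal M\to\mathcal I$ and $\mathrm{dec}:\mathcal J\to\mathcal M$, which may depend on $W$.

Uniformly in the message $\mu\in\mathcal M$, the link will satisfy

$$
\mathbb P\Big\{\mathrm{dec}\Big(\kappa\big(\Pi(Wc(\mathrm{enc}\,\mu))+\varepsilon\big)\Big)\ne\mu\Big\}\to0. \tag{20}
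$$

**Construction.** Split each vector as $z=(z',z'')$, with blocks of dimensions $n'=\lfloor Nu/(u+v)\rfloor$ and $n''=N-n'$. Take sets $\mathcal J',\mathcal I',\mathcal I'',\mathcal J''$ of sizes $e^{n'R},e^{n'b},e^{n''R},e^{n''b}$, up to factors $e^{o(N)}$. Put

$$
\mathcal M=\mathcal J'\times\mathcal I'',\qquad \mathcal I=\mathcal I'\times\mathcal I'',\qquad \mathcal J=\mathcal J'\times\mathcal J''.
$$

Draw the codewords $c(i',i'')$ independently and uniformly from the sphere of radius $\sqrt{NS}$. Draw independent uniform unit templates $t'_{j'}\in\mathbb R^{n'}$ and $t''_{j''}\in\mathbb R^{n''}$. The map $\kappa$ returns, for each block, the index of the template with the largest cosine.

The vectors $y(i',i'')=Wc(i',i'')$ are again independent and uniform on the sphere, and $\Pi$ does not change them. For each of them, the two block directions and the pair of block lengths are independent.

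For a message $(j',i'')$, let $i'(j',i'')$ be the index $i'$ that maximizes $\cos(y'(i',i''),t'_{j'})$. Define

$$
\begin{aligned}
\mathrm{enc}(j',i'')&=\big(i'(j',i''),\,i''\big),\\
\mathrm{dec}(j',j'')&=\Big(j',\ \arg\max_{i''}\ \cos\big(y''(i'(j',i''),i''),\,t''_{j''}\big)\Big).
\end{aligned}
$$

**Analysis.** Let $y$ be the transmitted vector and $z=y+\varepsilon$. The encoder uses only first-block directions. Hence $\|y'\|^2/n'\to S$ and $\|y''\|^2/n''\to S$.

In the first block, the cap estimate gives $\cos(y',t'_{j'})\to\sqrt{g(b)}$. Adding the independent noise gives $\cos(z',t'_{j'})\to\sqrt{\rho g(b)}$. The other templates are independent of $z'$, so their largest cosine tends to $\sqrt{g(R)}$, which is smaller. Thus $\kappa$ returns the intended $j'$ with probability tending to one.

In the second block, the winning template $t''$ satisfies $\cos(z'',t'')\to\sqrt{g(b)}$. Given $(y'',z'')$, its component orthogonal to $z''$ has a uniform direction. Since $\cos(y'',z'')\to\sqrt\rho$, we get $\cos(y'',t'')\to\sqrt{\rho g(b)}$. For the intended $j'$ and the wrong values of $i''$, the directions tested by the decoder are independent, uniform, and independent of $t''$. Their largest cosine tends to $\sqrt{g(R)}$. This proves Eq. (20).

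If $v=0$, the second block is absent, $\mathcal J=\mathcal M$, and dec is the identity. We call this a *steering* link. If $u=0$, the first block is absent, $\mathcal I=\mathcal M$, and enc is the identity. We call this a *recording* link. In both cases, $\mathcal M$ may be any set of rate $R$.

### B. Coding across the network

Fix $0<R<\mathcal C_L(d)$, and take $k,u,v$ that satisfy Eq. (5) at some rate larger than $R$. By Eq. (3), the conditions also hold at $R$. The middle one is then strict, the first is strict if $k>1$, and the last is strict if $k<L$.

We may therefore reduce $u$ and $v$ to finite values while keeping these strict inequalities, with $u<d$ if $d>0$. If $d=0$, Eq. (5) forces $k=1$ and $u=0$.

For $\rho'<\rho$, define rates $a_0,\dots,a_L$ by

$$
g(a_l)=\frac{g(R+u)}{\rho'^{\,k-1-l}}\quad(l<k),\qquad g(a_l)=\frac{g(R+v)}{\rho'^{\,l-k}}\quad(l\ge k).
$$

If $\rho'$ is close enough to $\rho$, all these rates are finite, and $a_0<R+d$ when $d>0$.

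Use independent links with the following parameters:

- $(a_l,\ a_{l-1}-a_l,\ 0)$ in each layer $l<k$;
- $(R,u,v)$ in layer $k$;
- $(a_{l-1},\ 0,\ a_l-a_{l-1})$ in each layer $l>k$.

Choosing the sets outward from layer $k$, we arrange that $\mathcal J_{l-1}=\mathcal I_l$. The layer maps are $\psi_1=\mathrm{id}$ and $\psi_l=c_l\circ\kappa_{l-1}$, and they do not depend on the weights. For an independent uniform message $M\in\mathcal M_k$, the input and the receiver's estimate are

$$
X=c_1\big(\mathrm{enc}_1\circ\cdots\circ\mathrm{enc}_k(M)\big),\qquad
\hat M=\mathrm{dec}_k\circ\cdots\circ\mathrm{dec}_L\big(\kappa_L(X_L)\big).
$$

To bound the error, assign a message $\mu_l$ to each link. Let $\mu_k=M$. For $l<k$, let $\mu_l=\mathrm{enc}_{l+1}(\mu_{l+1})$. For $l>k$, let $\mu_l$ be the index returned by $\kappa_{l-1}$ when link $l-1$ is run on $\mu_{l-1}$.

Each $\mu_l$ is independent of the codewords, templates, weights and noise of link $l$. By Eq. (20), all $L$ links succeed on their messages with probability tending to one, and then $\hat M=M$.

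Fix a realization of the codewords and templates whose error probability is at most the average. The layer maps are now deterministic. Fano's inequality gives

$$
I(X;X_L\mid W)\ge I(M;X_L\mid W)\ge NR-o(N).
$$

The input takes at most $e^{Na_0+o(N)}$ values, and $H(X\mid W)\ge I(X;X_L\mid W)$. If $d>0$, it follows that, for large $N$,

$$
I(X;W)=H(X)-H(X\mid W)\le N(a_0-R)+o(N)\le Nd.
$$

If $d=0$, then $X=c_1(M)$ is independent of $W$. Letting $R\uparrow\mathcal C_L(d)$ slowly with $N$, and using Result 1, proves the Haar part of Result 2.

### C. Gaussian weights

Now let $W$ have i.i.d. $\mathcal N(0,1/N)$ entries. We use only steering and recording links, with $\kappa$ as before. The codewords are $2\sqrt{NS}\,c_i$, where the $c_i$ are independent uniform unit vectors. Whenever $\|Wc_i\|\ge1/2$, the limiter rescales the signal to length $\sqrt{NS}$. The steering encoder and the recording decoder are both the map

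$$
j\mapsto\arg\max_i\,\langle c_i,W^Tt_j\rangle.
$$

In a steering link, $\|W^Tt_j\|\to1$, so the chosen codeword has $\langle Wc_i,t_j\rangle\to\sqrt{g(b)}$. Given $t_j$, the matrix $(I_N-t_jt_j^T)W$ is independent of $W^Tt_j$ and of the codewords. The component of $Wc_i$ orthogonal to $t_j$ therefore has length tending to one. After the limiter and the noise, the squared cosine with $t_j$ tends to $\rho g(b)/(1+g(b))$.

In a recording link, $\|Wc_i\|\to1$, and the winning template $t$ has $\langle Wc_i,t\rangle\to\sqrt{\rho g(b)}$ as before. Given $c_i$, the matrix $W(I_N-c_ic_i^T)$ is independent of $(Wc_i,t)$. The component of $W^Tt$ orthogonal to $c_i$ therefore has length tending to one. Hence $\cos^2(c_i,W^Tt)\to\rho g(b)/(1+\rho g(b))$.

In both cases the competitors are independent uniform directions, whose largest cosine tends to $\sqrt{g(R)}$. Both links therefore satisfy Eq. (20) if

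$$
\frac1{g(R)}>\frac1\rho\Big(\frac1{g(b)}+1\Big).
$$

Iterating $x\mapsto(x+1)/\rho$ a total of $m$ times from $x=1$ gives $(2+S)\rho^{-m}-(1+S)$. Concatenate $\lfloor L/2\rfloor$ steering links and $\lceil L/2\rceil$ recording links as in Sec. IV B, with large rates at the two ends. This attains every $R>0$ with $g(R)\le\rho^{\lceil L/2\rceil}/(2+S)$. Since $g(R)\le2R$, Eq. (8) follows. ∎

In sum, the upper bound is exact at infinite width for Haar weights. For Gaussian weights and $d=\infty$, it is exact up to a factor that depends only on $S$.

## V. Finite-width realization with one activation function

In this section we prove Result 3. On a pre-activation with law $\mathcal N(0,1+S)$, the function in Eq. (9) differs from the identity by at most $e^{-\eta\lambda}$ in mean square. To a mean-field calculation it looks almost linear. The input, however, can push a chosen sparse set of neurons above the threshold in the middle layer, where their response swamps the accumulated noise. Sparse on-off signals are the classical way to use a weak channel efficiently [18].

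All limits below are in probability as $m\to\infty$. Put $\sigma^2=1+S$ and $\tau=\rho^{m/2}=e^{-\lambda/2}$.

Since $\|\psi(x)\|\ge\|x\|$, Eq. (1) with input $X=\psi^{-1}(\sqrt{NS}\,y_0)$ and $\|y_0\|=1$ agrees with

$$
X_l=\sqrt{NS}\,W_ly_{l-1}+\varepsilon_l,\qquad y_l=\frac{\psi(X_l)}{\|\psi(X_l)\|}, \tag{21}
$$

as long as $\|X_l\|^2\ge NS$ for all $l\ge1$. In Eq. (21), $\|X_l\|^2$ has mean $N\sigma^2$ and variance $(4S+2)N$. By Chebyshev's inequality, the two recursions agree with probability $1-O(L/N)$. We may therefore work with Eq. (21).

Let

$$
n=\left\lfloor\frac{N\tau^2}{2(1+\eta)^4\lambda}\right\rfloor,
$$

which tends to infinity. The message is a uniform $n$-element subset $B\subset\{1,\dots,N\}$, and we put $c=\mathbf 1_B/\sqrt n$. We condition on $B$; all estimates are uniform in it. Appendix B proves two facts.

**Transport.** If $y_0$ is independent of the weights and noises, then, uniformly in its law,

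$$
\langle W_m\cdots W_1y_0,X_m\rangle\sim\sigma\tau\sqrt N,\qquad\|X_m\|\sim\sigma\sqrt N. \tag{22}
$$

**Read-out.** Let $y$ be a random unit vector with $\|y-c\|\to0$. Let $z$ be a random vector whose law, given $y$, is invariant under the orthogonal maps that fix $y$. If $\langle y,z\rangle\sim\sigma\tau\sqrt N$ and $\|z\|\sim\sigma\sqrt N$, then

$$
f(z_i)=\mathbf 1_B(i)\quad\text{for all but }o(n)\text{ indices }i. \tag{23}
$$

**The first half.** The sender chooses $y_0=(W_m\cdots W_1)^Tc$. For an orthogonal $O$, replacing $(c,W_m,\varepsilon_m)$ by $(Oc,OW_m,O\varepsilon_m)$ leaves $y_0$ unchanged and replaces $X_m$ by $OX_m$. Hence the law of $X_m$ is invariant under the maps that fix $c$. For the same reason, the law of $(\langle c,X_m\rangle,\|X_m\|)$ is the same for every unit vector $c$.

We may compute this law with $c$ uniform on the sphere and independent of everything else. In that case $y_0$ is independent of the weights, so Eq. (22) applies. Eq. (23), with $y=c$ and $z=X_m$, then gives $\|f(X_m)-\mathbf 1_B\|^2=o(n)$. Since $\Lambda^2n/N\to\infty$, we also have $\|X_m\|=o(\Lambda\sqrt n)$. Therefore

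$$
\|y_m-c\|\to0.
$$

**The second half.** The vector $y_m$ is independent of the remaining weights and noises. The receiver forms $z=(W_L\cdots W_{m+1})^TX_L$. Applied to the last $m$ layers, Eq. (22) gives $\langle y_m,z\rangle\sim\sigma\tau\sqrt N$ and $\|z\|\sim\sigma\sqrt N$.

If $O$ fixes $y_m$, replacing $W_{m+1}$ by $W_{m+1}O^T$ leaves $X_L$ unchanged and replaces $z$ by $Oz$. So Eq. (23) applies with $y=y_m$. The set $\hat B=\{i:f(z_i)=1\}$ differs from $B$ in $o(n)$ elements.

Finally, $\log(N/n)\sim\lambda$, so $H(B)\sim n\lambda$. For fixed $t\in(0,1)$, at most $(eN/(tn))^{tn}=e^{(t+o(1))n\lambda}$ sets differ from $\hat B$ in at most $tn$ elements. Fano's inequality gives $H(B\mid\hat B)=o(n\lambda)$. Thus

$$
I(X;X_L\mid W)\ge I(B;X_L\mid W)\ge(1-o(1))\,n\lambda,
$$

which is Eq. (10). ∎

This also quantifies the finite-size effect. Fix $\gamma\in(0,1)$ and consider the greatest depth at which $N^\gamma$ nats can survive. Information cannot increase with depth, so Result 1 at depths of order $\log N$ also bounds all larger depths. With weight-independent inputs, the greatest depth is at most $(1-\gamma+o(1))\,\xi\log N$. With adapted inputs and Haar weights, Results 1 and 3 show that it equals

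$$
2(1-\gamma+o(1))\,\xi\log N,
$$

whether or not the layer maps are required to be entrywise.

## VI. Relation to the information bottleneck

It remains to evaluate $\mathcal C_L(d)$. Eq. (3) implies $g(R)g(R+u+v)\le g(R+u)g(R+v)$. Combining this with Eq. (5), every feasible rate obeys

$$
\big(1-e^{-2R}\big)^2\le\rho^L\big(1-e^{-2(R+d)}\big). \tag{24}
$$

For an integer $0\le j\le L/2$, take $R=C_{L-j}$ and $R+d=C_{L-2j}$. Then Eq. (5) holds with $k=j+1$, $u=0$ and $R+v=C_{L-j-1}$, and Eq. (24) is an equality. Since $g(R)^2/g(R+d)$ is strictly increasing in $R$,

$$
\mathcal C_L\big(C_{L-2j}-C_{L-j}\big)=C_{L-j}. \tag{25}
$$

We distinguish three cases.

**(1) The input knows nothing about the weights.** Eq. (25) with $j=0$ gives $\mathcal C_L(0)=C_L$. Here every $D_l$ vanishes, and Eq. (15) reduces to $A_{l-1}\le F(A_l)+\epsilon$. The function $F$ is the Gaussian information bottleneck curve [19], which also governs a single relay that does not know the code [10,11]. This endpoint essentially iterates that known bound, and we include it as a baseline. It confirms the conclusion of Ref. [4] at fixed $S$: for raw data, no network in our class carries more per neuron at infinite width than an isometric one.

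Adapted inputs do not help an isometric network. Given $W$, its output is a known rotation of the output of the same network with identity weights, so the channel does not depend on $W$. Applying Result 1 with $d=0$ to each conditional law of $X$ gives the bound $NC_L+KL\log N$.

**(2) The input knows a limited amount.** Fix $d>0$ and an integer $r$ with $C_r\le d$. For $L\ge r$, choose $j$ with $L-2j\in\{r,r+1\}$. Eqs. (24) and (25) give

$$
C_{(L+r+1)/2}\le\mathcal C_L(d)\le C_{L/2}.
$$

Thus any positive amount of information per neuron about the weights changes the optimal depth scale from $\xi$ to $2\xi$.

**(3) The input is unrestricted.** Eq. (25) gives $\mathcal C_{2m}(\infty)=C_m$. For $L=2m+1$, any $k\ne m+1$ in Eq. (5) forces $R\le C_{m+1}$. For $k=m+1$, the best choice is $R+u=R+v=C_m$, and the remaining condition is $g(R)\le\rho g(2C_m-R)$. This condition holds at $R=C_{m+1}$. Solving it with equality gives

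$$
\mathcal C_{2m+1}(\infty)=-\frac12\log\frac{1-\rho+\sqrt{(1-\rho)^2+4\rho(1-\rho^m)^2}}2 . \tag{26}
$$

Together with Eq. (24), this completes the proof of Eq. (6).

In sum, at even depth the optimal network improves on the isometric one by exactly $\frac12\log(1+\rho^{L/2})$ nats per neuron. This difference is always below half a bit. The ratio of the two capacities, however, grows like $\rho^{-L/2}$.

## VII. Conclusion

For noisy networks with rotation-invariant weights, weight-independent layer maps and a bounded signal-to-noise ratio, we have found the largest information per neuron at infinite width. The answer covers every depth and every level of input adaptation. Dynamic isometry is optimal when the input ignores the weights. Measured by Shannon capacity, it reaches exactly half of the best possible depth scale.

The proofs do not cover skip connections or weight laws without rotation invariance, and they say nothing about training speed. At fixed depth, our exact constructions use vector-valued layer maps, while the entrywise construction is sharp only at large depth. The entrywise optimum at fixed depth and the exact constant for Gaussian weights remain open.

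## Appendix A: The entropy deficit in Eq. (18)

We keep the notation of Sec. III B. Let $O$ be a Haar matrix independent of all other variables, and put $P=O^TW_l$. By assumption (a), $O$ is independent of $(P,W')$. Since $\Pi$ commutes with orthogonal maps, $U=OY$ with $Y=\Pi(P\psi_l(X_{l-1}))$. Hence

$$
I(Y,W';O)\le I(X_{l-1};O\mid P,W')\le I(X_{l-1};O,P,W')=ND_{l-1}. \tag{A1}
$$

The last equality holds because $(O,P)$ and $(O,W_l)$ determine each other, and $O$ is independent of $(X_{l-1},W_l,W')$.

Let $\Theta$ be a uniform unit vector, and let $\nu_r$ be the density of $r\Theta+\varepsilon'$. Given $(Y,W')$, the channel $O\mapsto OY+\varepsilon'$ maps Haar measure to $\nu_{\|Y\|}$. Data processing for relative entropy and Eq. (A1) give

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde U\mid Y,W')\,\big\|\,\nu_{\|Y\|}\big)\le ND_{l-1}. \tag{A2}
$$

We next compare $\nu_r$ with the density $\varphi_s$ of $\mathcal N(0,(s+1/N)I_N)$. We have

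$$
\nu_r(x)=\Big(\frac N{2\pi}\Big)^{N/2}e^{-N(\|x\|^2+r^2)/2}\ \mathbb E\cosh\big(Nr\langle x,\Theta\rangle\big).
$$

Thus $\nu_{r'}\ge e^{-N(r'^2-r^2)/2}\nu_r$ pointwise whenever $r'\ge r$.

The density $\varphi_s$ is the average of $\nu_{r'}$ over $r'^2=s\chi_N^2$. By Stirling's formula, the event $N\le\chi^2_N\le N+1/N$ has probability at least a constant times $N^{-3/2}$. On this event, Eq. (17) gives $0\le r'^2-\|Y\|^2\le(1+s)/N$. Consequently,

$$
\nu_{\|Y\|}\le KN^{3/2}\varphi_s\quad\text{pointwise}. \tag{A3}
$$

Both $T$ and $s$ are functions of $Y$. Eqs. (A2) and (A3), with the convexity of relative entropy, yield

$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\tilde U\mid T,W')\,\big\|\,\varphi_s\big)\le ND_{l-1}+K\log N.
$$

For each $\omega$, the relative entropy on the left equals

$$
N\delta_U-\frac N2+\frac{\mathbb E[\|\tilde U\|^2\mid\omega]}{2(s+1/N)}.
$$

By Eq. (17), $\mathbb E[\|\tilde U\|^2\mid\omega]\ge N(s+1/N)-1/N$, so this is at least $N\delta_U-\frac12$. The bound on $\mathbb E\,\delta_U$ follows.

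## Appendix B: Derivations of Eqs. (22) and (23)

Implicit constants here depend on $S$ and $\eta$. We use the standard bound

$$
\mathbb P\{|\langle\Theta,a\rangle|>t\}\le2e^{-pt^2/2} \tag{B1}
$$

for a uniform unit vector $\Theta$ in dimension $p$ and $\|a\|\le1$ [20]. Note that $N\ge m^3\rho^{-m}$ is exponentially large in $m$.

**Transport.** Put $a_l=W_l\cdots W_1y_0$, $\tau_l=\cos(a_l,X_l)$ and $s_l=\langle a_l,y_l\rangle$, with $s_0=1$. The matrix $W_l$ is Haar and independent of $(a_{l-1},y_{l-1})$, so the pair $(a_l,X_l)$ is jointly rotation invariant. In particular, $X_l$ has a uniform direction independent of its length, and

$$
a_l=\tau_l\frac{X_l}{\|X_l\|}+\sqrt{1-\tau_l^2}\,e_l,
$$

where, given $(X_l,\tau_l)$, the unit vector $e_l$ is uniform in $X_l^\perp$.

Each of the following four statements fails with probability $O(m^{-2})$:

$$
\begin{gathered}
\Big|\frac{\|X_l\|^2}{N\sigma^2}-1\Big|\le m^{-2},\qquad|\langle a_l,\varepsilon_l\rangle|\le m,\\
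|\langle e_l,y_l\rangle|\le\frac m{\sqrt N},\qquad\Lambda\|f(X_l)\|\le\frac{\sqrt N}{m^2}.
\end{gathered} \tag{B2}
$$

The first three follow from Chebyshev's inequality. For the fourth, condition on the first. By Eq. (B1), a given coordinate of $X_l$ exceeds $\theta$ in absolute value with probability at most

$$
2\exp\Big(-\frac{(1+\eta)^2\lambda}{1+m^{-2}}\Big)\le e^{-(1+2\eta)\lambda}
$$

for large $m$. The conditional mean of $\Lambda^2\|f(X_l)\|^2$ is therefore at most $Ne^{-\eta\lambda}$, and Markov's inequality applies.

With probability $1-O(1/m)$, Eq. (B2) holds for all $l\le m$. Then $\cos(X_l,y_l)=1-O(m^{-2})$. Using $\langle a_l,X_l\rangle=\sqrt{NS}\,s_{l-1}+\langle a_l,\varepsilon_l\rangle$, we find

$$
\begin{aligned}
\tau_l&=\big(1+O(m^{-2})\big)\sqrt\rho\,s_{l-1}+O(m/\sqrt N),\\
s_l&=\big(1+O(m^{-2})\big)\tau_l+O(m/\sqrt N).
\end{aligned}
$$

Since $\rho<1$, the additive errors sum geometrically. Hence $\tau_m=(1+O(1/m))\tau+O(m/\sqrt N)$. The width condition gives $m/\sqrt N\le\tau/\sqrt m$, and Eq. (22) follows.

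**Read-out.** Write $z=\langle y,z\rangle y+w$ with $w\perp y$. The definition of $n$ gives $\sigma\tau\sqrt{N/n}\sim(1+\eta)\theta$. Therefore

$$
z=(1+\eta)\theta\,\mathbf 1_B+r+w,\qquad\|r\|^2=o(n\theta^2).
$$

In particular, $|r_i|\le\eta\theta/4$ for all but $o(n)$ indices.

Given $y$ and $\|w\|$, the direction of $w$ is uniform in $y^\perp$. Also $\|w\|^2\le(1+o(1))N\sigma^2$ with probability tending to one. We apply Eq. (B1) on this event.

For $i\notin B$, note that $(1-\eta/4)^2(1+\eta)^2>1+\eta$. So, for large $m$, the probability that $|w_i|>(1-\eta/4)\theta$ is at most $e^{-(1+\eta)\lambda}=o(n/N)$. For $i\in B$, the probability that $|w_i|>\eta\theta/4$ tends to zero. By Markov's inequality, only $o(n)$ indices violate these bounds.

Every remaining index has $|z_i|\le\theta$ if $i\notin B$, and $z_i\ge(1+\eta/2)\theta\ge\theta+1$ if $i\in B$. This is Eq. (23).
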